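# Precise Analysis of Bayes-Optimal Recovery under Correlated and Uncertain Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal from noisy linear measurements when the receiver knows the measurement matrix only up to a Gaussian error. The known part may be any Gaussian matrix with bounded mean and covariance of order $1/n$, with arbitrary correlations between its entries. It may also be any fixed polynomial in such matrices. The signal may have dependent entries. We prove that, at every signal-to-noise ratio, the mutual information is given by a matrix-valued replica formula. The matrix ensemble enters this formula only through its mutual information for Gaussian inputs. We also identify the optimal error covariance, up to a vanishing side observation. The proof uses no rotational invariance and no product structure.

## I. Introduction

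A signal $x\in\mathbb R^n$ is to be recovered from $y=Hx+z$ by a receiver that holds only an estimate $A$ of $H$. Alrashdi, Ben Atitallah and Al-Naffouri [1] found the exact asymptotic error of one estimator for this problem, the Box-Elastic Net (Box-EN), when the matrices are iid Gaussian. Two questions lie behind their analysis. How well could any estimator do? And what happens for the matrices met in wireless applications, which have line-of-sight components, correlated entries and cascaded hops?

Two lines of work address these questions. The replica method predicts the optimal performance for iid matrices [2], [3], for iid matrices with uncertainty [4], for correlated and Rician channels [5], [6], and for rotationally invariant and multilayer models [7], [8]. These predictions are closely related to the expectation-consistent approximation of Opper and Winther [9].

Rigorous results cover less. They include iid Gaussian matrices [10]–[12], layered models with independent iid factors [13], [14], and rotationally invariant matrices under a high-temperature condition [15]. Matrices with a mean and a variance profile are understood for Gaussian inputs [16]. A recent paper on multiuser transmission still lists the rigorous computation for its model as open [17].

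In this work, we prove one formula for every polynomial in correlated, noncentered Gaussian matrices:
$$
I(x;y\mid A)=\min\Big\{\mathcal I(\Gamma)+\tfrac12\mathbb E\log\det(\Lambda+W)-\tfrac12\log\det(\Lambda+\Gamma)\Big\}+o(n).
$$
Here $\mathcal I(\Gamma)$ is the mutual information of a deterministic Gaussian channel, $W$ is a weighted Gram matrix of $A$, and the minimum runs over the solutions of (3) below. To our knowledge, such a formula has not been proved for non-Gaussian signals even when $A$ is a general deterministic matrix plus an iid one.

The main obstacle is that a nonzero mean destroys the joint convexity on which the usual interpolation proofs rely. In addition, the number of order parameters grows with $n$. We replace convexity by monotonicity in the Loewner order, which works in any dimension.

Several ingredients are borrowed. The Hamilton–Jacobi viewpoint is due to Mourrat [18], and representing a free energy at a critical point follows Chen and Mourrat [19]. Adaptive interpolation paths are used in [12]. Deducing concentration of the posterior error from the information density is an idea of Reeves and Pfister [10]. Linearization of polynomials is standard in free probability [20].

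Section III contains the complete proofs, and Section IV collects the theorems.

## II. Problem Setup

### A. System Model

Fix $L\ge1$. Constants $C$ depend only on $L$, and $o(n)$ terms are uniform over models with the same $L$. We take $n$ large. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle D,D'\rangle=\operatorname{tr}D^TD'$. The letter $g$ denotes an independent standard Gaussian vector.

Call a Gaussian matrix $Y$ *regular* if its dimensions are at most $Ln$, $\|\mathbb EY\|\le L$, and
$$\operatorname{Var}\langle Y,D\rangle\le (L/n)\|D\|_F^2\quad\text{for all }D.$$
Adding a suitable independent Gaussian matrix to $Y-\mathbb EY$ gives iid $\mathcal N(0,L/n)$ entries. By Jensen's inequality, each moment of $\|Y\|$ is therefore bounded.

The receiver observes $A\in\mathbb R^{m\times n}$ and
$$y=(A+\Omega)x+z,\tag{1}$$
where $x,A,\Omega,z$ are independent. We assume the following.

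- **(A1)** The signal has finite moments, a positive definite covariance $C_x$, and $\|\mathbb Ex\|^2\le Ln$. It satisfies $\operatorname{Var}\phi(x)\le L\,\mathbb E\|\nabla\phi(x)\|^2$ for all smooth convex $\phi$.
- **(A2)** $A=A_p\cdots A_1$ with $p\le L$, where the factors are regular and jointly Gaussian.
- **(A3)** $\Omega$ is centered and regular, and $z\sim\mathcal N(0,\sigma^2I)$ with $1/L\le\sigma^2\le L$.

The inequality in (A1) holds for independent bounded entries or blocks, for iid Bernoulli–Gaussian entries [21], and for Lipschitz images of standard Gaussian vectors. It is preserved when independent vectors are concatenated. Applied to linear functions and powers of the norm, it gives $C_x\preceq LI$ and $\mathbb E\|x-\mathbb Ex\|^8\le Cn^4$.

The factors in (A2) may be deterministic, equal, or transposes of one another. A sum of products is a product of block matrices, so (A2) covers every fixed polynomial. Complex models are covered by separating real and imaginary parts.

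If $H$ is regular and the receiver sees any data jointly Gaussian with $H$, we take $A=\mathbb E[H\mid\text{data}]$ and $\Omega=H-A$. This includes the matrix model of [1].

### B. Performance Metrics

We consider the **mutual information** $I(x;y\mid A)$ and the **optimal error matrix**
$$R_\theta=\mathbb E\operatorname{Cov}\big(x\mid y,A,\sqrt\theta\,x+g\big),\qquad\theta\ge0.$$
The least possible mean squared error (MSE) in (1) is $\frac1n\operatorname{tr}R_0$.

Both metrics will be expressed through the channel $\Gamma^{1/2}x+g$, where $\Gamma\succeq0$ is deterministic. Let $\mathcal I(\Gamma)$ be its mutual information, $\mathsf C$ its posterior covariance, and $\mathcal M(\Gamma)=\mathbb E\mathsf C$. Put
$$\Sigma=\sigma^2I+\mathbb E[\Omega xx^T\Omega^T],\qquad W=A^T\Sigma^{-1}A.\tag{2}$$
A *fixed point* for $W$ is a deterministic pair $\Gamma\succeq0$, $\Lambda\succ0$ such that
$$\mathcal M(\Gamma)=(\Lambda+\Gamma)^{-1}=\mathbb E(\Lambda+W)^{-1}.\tag{3}$$
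Define
$$
\begin{aligned}
\Phi(\Gamma,\Lambda)&=\mathcal I(\Gamma)+\tfrac12\mathbb E\log\det(\Lambda+W)-\tfrac12\log\det(\Lambda+\Gamma),\\
V(W)&=\min_{\text{fixed points}}\Phi .
\end{aligned}\tag{4}
$$
Lemma 4 shows that this minimum exists.

## III. Approach and Proof

We first replace the uncertainty by noise. Subsections B–E treat a single Gaussian matrix, and Subsection F passes to products.

### A. The Matrix I-MMSE Relations

We use the following published identities [22], [23]. If $x$ has finite fourth moments, then for symmetric $D$,
$$\nabla\mathcal I=\tfrac12\mathcal M,\qquad \partial_D\mathcal M=-\mathbb E[\mathsf CD\mathsf C].\tag{5}$$
Both expressions extend continuously to singular $\Gamma$. In particular, $\mathcal I$ is concave and increasing. Set
$$\mathcal I^*(M)=\sup_{\Gamma\succeq0}\{\mathcal I(\Gamma)-\tfrac12\langle\Gamma,M\rangle\}.$$
Then
$$\mathcal I^*(\mathcal M(\Gamma))=\mathcal I(\Gamma)-\tfrac12\langle\Gamma,\mathcal M(\Gamma)\rangle,\qquad \mathcal M(\Gamma)\preceq(C_x^{-1}+\Gamma)^{-1}.\tag{6}$$
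The inequality is the comparison with the best linear estimator. Also $\mathsf C\succ0$, because the posterior is equivalent to the prior.

**Lemma 1.** *For deterministic $\Theta\succeq0$ and $\zeta=\Theta^{1/2}x+g$,*
$$|I(x;y,\zeta\mid A)-\mathbb E\mathcal I(W+\Theta)|\le C\sqrt n.$$

*Proof.* Given $x$, the vector $\Omega x+z$ is Gaussian with covariance $\Sigma(x)_{ij}=\sigma^2\delta_{ij}+x^TC_{ij}x$, where $C_{ij}$ is the cross-covariance of rows $i$ and $j$ of $\Omega$. Expand around $\mathbb Ex$, split each quadratic form into convex and concave parts, and apply (A1):
$$\mathbb E\|\Sigma(x)-\Sigma\|_F^2\le C\sum_{i,j}\big(\|C_{ij}\|_F^2+\|C_{ij}\mathbb Ex\|^2\big)\le C.$$
The last step holds because the block matrix $(C_{ij})$ has norm at most $L/n$.

Write the noise as $(\Sigma(x)-\sigma^2I/2)^{1/2}g'+z'$, with $g'$ standard and $z'\sim\mathcal N(0,\sigma^2I/2)$. Obtain $y'$ by replacing $\Sigma(x)$ with $\Sigma$. The square root is Frobenius-Lipschitz on matrices bounded below, so $\mathbb E\|y-y'\|^2\le C$.

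We now argue as in [24]. Condition on $(A,\zeta)$ or on $(A,x)$, and let $\pi$ be the conditional density of $y'$. Because of $z'$, the Hessian of $-\log\pi$ is at most $(2/\sigma^2)I$, and $\mathbb E\|\nabla\log\pi(y')\|^2\le2m/\sigma^2$. The conditional entropy of $y$ is thus at most
$$-\mathbb E\log\pi(y)\le-\mathbb E\log\pi(y')+C\sqrt n.$$
The same holds with $y$ and $y'$ exchanged. Finally, $I(x;y',\zeta\mid A)=\mathbb E\mathcal I(W+\Theta)$. ∎

It remains to compute $\mathbb E\mathcal I(W)$. We may now center $x$ and enlarge $L$ so that $I/L\preceq\Sigma\preceq LI$. Nothing else about $\Sigma$ will be used.

### B. Identifying the Interpolation

Let $A=\bar A+G$ be regular, with mean $\bar A$. Introduce the symmetric matrices
$$h=\begin{pmatrix}\Gamma&B^T\\B&-\Delta\end{pmatrix},\qquad X=\begin{pmatrix}0&G^T\\G&0\end{pmatrix},\qquad h_*=\begin{pmatrix}0&\bar A^T\\\bar A&-\Sigma\end{pmatrix}.$$
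The parameter $h$ describes the observations $\Gamma^{1/2}x+g$ and $Bx+\xi$, where $\xi\sim\mathcal N(0,\Delta)$. With $w(h)=\Gamma+B^T\Delta^{-1}B$, define
$$f(t,h)=2\,\mathbb E\mathcal I\big(w(h+\sqrt tX)\big)+\log\det\Delta,\qquad0\le t\le1.$$
Our target is $f(1,h_*)=2\mathbb E\mathcal I(W)+\log\det\Sigma$.

The covariance of $G$ enters through the maps
$$\mathcal S[M]=\mathbb EGMG^T,\quad \mathcal S^*[F]=\mathbb EG^TFG,\quad \mathcal T[K]=\mathbb EGK^TG,\quad \mathcal X[P]=\mathbb EXPX.$$
The last two are self-adjoint. Put $Q(P)=\frac12\langle P,\mathcal X[P]\rangle$. In blocks,
$$
P=\begin{pmatrix}M&K^T\\K&-F\end{pmatrix},\quad
\mathcal X[P]=\begin{pmatrix}-\mathcal S^*[F]&\mathcal T[K]^T\\\mathcal T[K]&\mathcal S[M]\end{pmatrix},\quad
Q(P)=\langle K,\mathcal T[K]\rangle-\langle F,\mathcal S[M]\rangle.\tag{7}
$$
Regularity gives $\mathbb E(a^TXb)^2\le L/n$ for unit vectors $a,b$. Hence each of the four maps has norm at most $L/n$ from trace norm to operator norm.

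The form $Q$ is indefinite. However, $\mathcal X$ preserves positive semidefiniteness, so
$$0\preceq D\preceq D'\quad\Longrightarrow\quad0\le Q(D)\le Q(D')\le(L/n)(\operatorname{tr}D')^2.\tag{8}$$

Finally, define
$$T=\begin{pmatrix}I\\\Delta^{-1}B\end{pmatrix},\qquad N=0\oplus\Delta^{-1},\qquad\mathsf P=T\mathsf CT^T-N.$$
At time $t$, both $T$ and the posterior covariance $\mathsf C$ are evaluated at $h+\sqrt tX$.

**Lemma 2.** *Suppose $\Gamma\succ0$ and $\Delta\succ I/(4L)$, and let $P=P(t,h)=\nabla_hf$. For symmetric $e$,*
$$P=\mathbb E\mathsf P,\qquad\partial_eP=-\mathbb E[\mathsf Pe\mathsf P],\qquad\partial_tf=-\mathbb EQ(\mathsf P).\tag{9}$$
*Moreover, $\|P\|\le C$ and $\mathbb E\|\mathsf P\|_1^4\le Cn^4$. The blocks $M,F$ of $P$ are positive semidefinite.*

*Proof.* Direct differentiation gives
$$\partial_ew=T^TeT,\quad\partial_eT=NeT,\quad\partial_eN=NeN,\quad\partial_e\log\det\Delta=-\langle N,e\rangle.$$
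Together with (5), these yield the first two identities at $t=0$.

Since $Bx+\xi$ is observed, $\mathsf P+N$ is the posterior covariance of $(x,-\Delta^{-1}\xi)$. Hence $0\preceq P+N\preceq C_x\oplus\Delta^{-1}$. This gives the norm bound and the signs, and Jensen's inequality gives the moment bound.

These bounds are uniform in $B$, so we may differentiate under the average over $X$. The last identity in (9) is Gaussian integration by parts. ∎

We will use three consequences of Lemma 2.

- $P$ is nonincreasing in $h$ for the Loewner order.
- $f$ is concave along semidefinite directions.
- $f$ is $Cn$-Lipschitz in $h$ for the operator norm, including at singular $\Gamma$.

### C. Probabilistic Analysis of the Interpolation Error

Let $\widetilde{\mathsf P}=\mathsf P-P$ and
$$r(t,h)=\partial_tf+Q(P)=-\mathbb EQ(\widetilde{\mathsf P}).$$
Set $\nu=n^{-1/96}$, $\rho=\nu^2$ and $\eta=\nu^3$. Let $\mathcal D$ be the set where $\Gamma\succ0$, $\Delta\succeq I/(2L)$ and $\|h\|\le C_0$. The constant $C_0=C_0(L)$ is chosen large enough for the paths in Subsection D, whose bounds rely only on Lemma 2.

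**Lemma 3.** *If $h+\theta I\in\mathcal D$ for all $\theta$ in an interval $J$, then*
$$\int_J|r(t,h+\theta I)|\,d\theta\le Cn\eta^2.$$

*Proof. Step 1: the information density.* Consider a fixed channel $Yx+g$ with $Y^TY=w$. The logarithm of the posterior-to-prior density ratio at the true signal is
$$i=\tfrac12x^Twx+g^TYx-\varphi(Yx+g),\qquad\varphi(v)=\log\mathbb E_{x'}e^{v^TYx'-x'^Twx'/2}.$$
The function $\varphi$ is convex with gradient $Y\hat x$, where $\hat x$ is the posterior mean.

Thus $\nabla_gi=Y(x-\hat x)$. As a function of $x$, $i$ is a difference of convex functions with gradients $wx+Y^Tg$ and $w\hat x$. Tensorization of variance, the Gaussian Poincaré inequality and (A1) give
$$\operatorname{Var}i\le C(\operatorname{tr}w+\operatorname{tr}w^2).$$

For $w=w(h+\sqrt tX)$, this bound has mean at most $Cn$. The conditional mean $\mathcal I(w)$ has variance at most $C$, by regularity, the Gaussian Poincaré inequality and $\|P(0,\cdot)\|\le C$. So the total variance of $i$ is at most $Cn$.

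*Step 2: one test matrix.* Put $\lambda=n^{-1/4}$ and
$$\alpha=\lambda+\tfrac1n\operatorname{tr}[P(t,h)-P(t,h+\lambda I)].$$
We claim that
$$\mathbb E|\langle D,\widetilde{\mathsf P}\rangle|\le Cn\alpha\qquad\text{for deterministic }0\preceq D\preceq I.\tag{10}$$

Let $e=\lambda D$. By block inversion, replacing $h$ with $h+e$ increases $w$ by
$$T^Te^{1/2}(I-e^{1/2}Ne^{1/2})^{-1}e^{1/2}T\preceq(1+C\lambda)T^TeT.$$
Realize this increase as an extra Gaussian observation. Let $\iota$ be its mutual information with $x$ under the current posterior. The Gaussian bound on mutual information shows that
$$U=(1+C\lambda)\langle D,\mathsf P+N\rangle-2\iota/\lambda\ge0.$$
On the other hand, concavity along $e$ gives
$$2\mathbb E\iota=f(t,h+e)-f(t,h)-\log\det(I-Ne)\ge\langle e,P(t,h+e)+N\rangle.$$
Since $P(t,h+e)\succeq P(t,h+\lambda I)$, we obtain $\mathbb EU\le Cn\alpha$.

The variable $\iota$ is a conditional expectation of the difference of two information densities. By Step 1, $\mathbb E|\iota-\mathbb E\iota|\le C\sqrt n$. The left side of (10) is therefore at most $2\mathbb EU+C\sqrt n/\lambda\le Cn\alpha$.

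*Step 3: a random test matrix.* Let $Z$ be an independent matrix of iid standard Gaussians, and put $Y=\sqrt n\,\mathcal X[(Z+Z^T)/2]$. Write $X=\sum_kg_kX_k$ with independent standard $g_k$. The Gram matrix of the $X_k$ has norm at most $2L/n$. For a unit vector $a$,
$$\mathbb E\|\mathcal X[Z]a\|^2=\sum_{k,l}\langle X_k,X_l\rangle\langle X_ka,X_la\rangle\le\frac{2L}n\,a^T\mathcal X[I]a\le\frac Cn.$$
Thus $\mathbb EY^2\preceq CI$.

Split $Y=Y'+Y''$ spectrally, with $\|Y'\|\le\alpha^{-1/2}$ and $|Y''|\preceq\alpha^{1/2}Y^2$. Apply (10) to the positive and negative parts of $Y'$. For $Y''$, use that $\mathsf P+N$ is positive semidefinite, is independent of $Y$, and has mean trace at most $Cn$. This gives
$$\sqrt{2n/\pi}\;\mathbb E\|\mathcal X[\widetilde{\mathsf P}]\|_F=\mathbb E|\langle Y,\widetilde{\mathsf P}\rangle|\le Cn\sqrt\alpha.$$

*Step 4: integration over $\theta$.* Telescoping gives $\int_J\alpha\le C\lambda$. Identity (9) with $e=I$ gives $\int_J\mathbb E\|\widetilde{\mathsf P}\|_F^2\le Cn$. For $\beta=|Q(\widetilde{\mathsf P})|/n$, Hölder's inequality yields
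$$\int_J\mathbb E\beta^{2/3}\le\Big(\int_J\frac{\mathbb E\|\widetilde{\mathsf P}\|_F^2}n\Big)^{1/3}\Big(\int_J\frac{\mathbb E\|\mathcal X[\widetilde{\mathsf P}]\|_F}{\sqrt n}\Big)^{2/3}\le Cn^{-1/12}.$$
Also $\beta\le L\|\widetilde{\mathsf P}\|_1^2/n^2$, so $\mathbb E\beta^2\le C$. A second application of Hölder's inequality gives $\int_J\mathbb E\beta\le Cn^{-1/16}=C\eta^2$. ∎

### D. Matching Upper and Lower Bounds

For $0\preceq M\preceq LI$, put $\Sigma_M=\Sigma+\mathcal S[M]$ and define
$$
\begin{aligned}
q_t(B)&=\max_{U\in\mathbb R^{m\times n}}\big\{2\langle B,UM^{1/2}\rangle-\langle U,\Sigma_MU\rangle-t\langle UM^{1/2},\mathcal T[UM^{1/2}]\rangle\big\},\\
\mathcal G(M)&=\tfrac12\log\det(\Sigma^{-1}\Sigma_M)+\tfrac12q_1(\bar A).
\end{aligned}\tag{11}
$$
The last inner product in $q_t$ equals $\mathbb E\operatorname{tr}[(U^TGM^{1/2})^2]$. Its absolute value is at most $\langle U,\mathcal S[M]U\rangle$. So the maximand is uniformly strongly concave for $0\le t\le1$, and its maximizer solves
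$$\Sigma_MU+t\,\mathcal T[UM^{1/2}]M^{1/2}=BM^{1/2}.\tag{12}$$

Strong concavity gives $\|U\|_F\le C\|B\|_F$. Hence $\|\mathcal T[UM^{1/2}]\|\le C\|B\|$, and (12) gives $\|U\|\le C\|B\|$. Now insert the maximizer for $M$ into the problem for $M'$, and use the Powers–Størmer inequality $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_1$. We get
$$|\mathcal G(M)-\mathcal G(M')|\le C\sqrt{n\|M-M'\|_1}.\tag{13}$$

**Proposition 1.** *For every $0\preceq M\preceq LI$,*
$$\mathbb E\mathcal I(W)\le\mathcal I^*(M)+\mathcal G(M)+Cn\eta.$$

*Proof.* Let $\bar f(t,h)$ be the average of $f(t,h+\theta I)$ over $\theta\in[\eta,2\eta]$. Its gradient $\bar P$ has blocks $\bar M,\bar K,\bar F$.

The matrices $P_\theta=P(t,h+\theta I)$ are totally ordered. By (8),
$$\operatorname{avg}_\theta Q(P_\theta)-Q(\bar P)=\tfrac12\operatorname{avg}_{\theta,\theta'}Q(P_\theta-P_{\theta'})\ge0.$$
Lemma 3 therefore gives the pointwise inequality
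$$\partial_t\bar f\le-Q(\bar P)+Cn\eta.\tag{14}$$

Start at $h_0=h_*$ and solve, for $s\in[0,1]$,
$$\dot\Gamma_s=\mathcal S^*[\bar F],\qquad\dot\Delta_s=\mathcal S[M],\qquad\dot B_s=-\tfrac12\mathcal T[\bar K+K_s].$$
Barred quantities are evaluated at $(1-s,h_s)$, and $K_s=UM^{1/2}$ for the maximizer $U$ in $q_{1-s}(B_s)$. The blocks $\Gamma_s$ and $\Delta_s$ increase at bounded speed, and $\|\dot B_s\|\le C(1+\|B_s\|)$. So the solution exists and (14) applies along it.

We have $\nabla q_{1-s}(B_s)=2K_s$ and $\partial_tq_t=-\langle K_s,\mathcal T[K_s]\rangle$ at $t=1-s$. By (7) and (14),
$$
\begin{aligned}
&\frac d{ds}\big[\bar f(1-s,h_s)-\langle\Gamma_s,M\rangle-q_{1-s}(B_s)\big]\\
&\qquad\ge\big\langle\bar K-K_s,\;\mathcal T[\bar K+K_s]+2\dot B_s\big\rangle-Cn\eta=-Cn\eta.
\end{aligned}
$$
At $s=1$ we have $\Delta_1=\Sigma_M$ and $q_0(B_1)=\langle B_1^T\Delta_1^{-1}B_1,M\rangle$. Since $|\bar f-f|\le Cn\eta$,
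$$f(1,h_*)-q_1(\bar A)\le2\mathcal I(w(h_1))-\langle w(h_1),M\rangle+\log\det\Sigma_M+Cn\eta.$$
The first two terms on the right sum to at most $2\mathcal I^*(M)$. ∎

**Proposition 2.** *There is $\Gamma_*\succeq0$ such that $M_*=\mathcal M(\Gamma_*)$ satisfies*
$$\mathbb E\mathcal I(W)\ge\mathcal I^*(M_*)+\mathcal G(M_*)-Cn\nu.$$
*If $x$ is Gaussian, then also $\|M_*-\mathbb E\mathcal M(W)\|_1\le Cn\nu$.*

*Proof.* The function $\theta\mapsto\operatorname{tr}P(1,h_*+\theta I)$ is monotone and bounded by $Cn$. Averaging over $\theta\in[\nu,2\nu]$ gives a point $h_0=h_*+\theta I$ with
$$\operatorname{tr}[P(1,h_0-\rho I)-P(1,h_0+\rho I)]\le Cn\nu.\tag{15}$$
From this point, solve $\dot h_s=-\mathcal X[P_s]$, where $P_s=P(1-s,h_s)$. By (7), $\Gamma_s$ and $\Delta_s$ increase, and the speed is bounded. So the path and its $2\rho$-neighborhood stay in $\mathcal D$.

For a fixed shift $e$, put
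$$u_e(s)=f(1-s,h_s+e)+\int_0^sQ(P_v)\,dv.$$
Completing the square gives
$$u_e'(s)=Q\big(P(1-s,h_s+e)-P_s\big)-r(1-s,h_s+e).\tag{16}$$

*Step 1: the gradient is almost constant.* Suppose $0\preceq e\preceq\rho I$ and $0\le\theta\le\eta$. By monotonicity of $P$ and (8), the $Q$-term in $u'_{e+\theta I}$ is at least the one in $u'_{\theta I}$.

Average this comparison over $\theta$, integrate in time, and apply Lemma 3. Removing the shift $\theta I$ costs $Cn\eta$. This proves the middle inequality in
$$
\begin{aligned}
\langle P_s,e\rangle&\ge f(1-s,h_s+e)-f(1-s,h_s)\\
&\ge f(1,h_0+e)-f(1,h_0)-Cn\eta\\
&\ge\langle P_0,e\rangle-Cn\eta.
\end{aligned}\tag{17}
$$
The first inequality is concavity along $e$. The last follows from concavity, (15) and $\rho\nu=\eta$. Using $\theta\in[-\eta,0]$ proves (17) for $-\rho I\preceq e\preceq0$ as well.

Take $e$ to be $\pm\rho$ times the spectral projections of $P_s-P_0$ onto its positive and negative eigenspaces. Then
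$$\|P_s-P_0\|_1\le Cn\nu.\tag{18}$$

*Step 2: the value.* Equations (17) and (18), with $e=\rho I$, imply
$$\int_0^\rho\operatorname{tr}[P_s-P(1-s,h_s+\theta I)]\,d\theta\le Cn\eta.$$
The integrand is nonnegative and nondecreasing, so it is at most $Cn\nu$ for $\theta\le\eta$. For these $\theta$, (8) and (16) give $u'_{\theta I}\le Cn\nu^2+|r|$. Average over $\theta$, integrate, and use Lemma 3 and (18):
$$f(1,h_*)\ge f(0,h_1)+Q(P_1)-Cn\nu.\tag{19}$$

*Step 3: the endpoint.* Put $\Gamma_*=w(h_1)$. The blocks of $P_1$ are $M_*$, $K=\Delta_1^{-1}B_1M_*$ and $F$. By (18), the following hold up to $C\nu$ in operator norm:
$$\Gamma_1=\mathcal S^*[F],\qquad\Delta_1=\Sigma_{M_*},\qquad B_1=\bar A-\mathcal T[K].\tag{20}$$
Thus $U=\Delta_1^{-1}B_1M_*^{1/2}$ solves (12) for $(t,B,M)=(1,\bar A,M_*)$ up to $C\nu$. By strong concavity, it is within $C\nu\sqrt n$ of the maximizer in Frobenius norm. Hence
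$$q_1(\bar A)=\langle U,\Delta_1U\rangle+\langle K,\mathcal T[K]\rangle+O(n\nu).$$
Meanwhile, (6) and (7) give the exact identity
$$
\begin{aligned}
f(0,h_1)+Q(P_1)={}&2\mathcal I^*(M_*)+\log\det\Delta_1+\langle U,\Delta_1U\rangle\\
&+\langle K,\mathcal T[K]\rangle+\langle\Gamma_1-\mathcal S^*[F],M_*\rangle.
\end{aligned}
$$
Together with (19) and (20), this proves the bound.

If $x$ is Gaussian, $\mathsf P$ is deterministic given $X$, so $\|\mathsf P\|\le C$. By (9), $P(1,h_0)$ is then within $C\nu$ of $P(1,h_*)$, whose upper block is $\mathbb E\mathcal M(W)$. The last claim follows from (18). ∎

### E. Simplifying to the Fixed-Point Formula

In the next lemma, $W$ and $W'$ are any integrable random positive semidefinite matrices. For $M\succ0$, define
$$2\mathcal G_W(M)=\max_{\Lambda\succeq0}\{\mathbb E\log\det(\Lambda+W)-\langle\Lambda,M\rangle\}+\log\det M+n.$$

**Lemma 4.** *The minimum in (4) exists, and*
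$$V(W)=\min_{\Gamma\succeq0}\,(\mathcal I^*+\mathcal G_W)(\mathcal M(\Gamma)).\tag{21}$$
*Every fixed point has $\Lambda\succeq C_x^{-1}$ and $\Gamma\preceq\mathbb EW$. For $0<\lambda\le1/L$, both $|V(W)-V(W')|$ and $|\mathbb E\mathcal I(W)-\mathbb E\mathcal I(W')|$ are at most*
$$\tfrac12\lambda Ln+\tfrac12\mathbb E\log\det(I+|W-W'|/\lambda).\tag{22}$$

*Proof.* The bounds on fixed points follow from (6) and operator convexity of the inverse. At a fixed point, $\Lambda$ is the maximizer in $\mathcal G_W(\mathcal M(\Gamma))$, so the objective in (21) equals $\Phi$.

The maximand defining $\mathcal G_W$ is upper semicontinuous, is strictly concave where finite, and tends to $-\infty$ at infinity. It has a unique maximizer $\Lambda$. Therefore $\mathcal G_W$ is differentiable, with
$$\Gamma':=2\nabla\mathcal G_W(M)=M^{-1}-\Lambda.$$
Perturbing $\Lambda$ by $svv^T$, $s\downarrow0$, gives $M\succeq\mathbb E(\Lambda+W)^{-1}\succeq(\Lambda+\mathbb EW)^{-1}$. Perturbing it by $-s\Lambda^{1/2}vv^T\Lambda^{1/2}$ gives $\Lambda^{1/2}M\Lambda^{1/2}\preceq I$. Thus $0\preceq\Gamma'\preceq\mathbb EW$.

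Let $\Gamma$ minimize the objective in (21) over $0\preceq\Gamma\preceq bI$, where $b\ge\|\mathbb EW\|$. The direction $D=\Gamma'-\Gamma$ is feasible. By (5) and (6), the derivative along it is
$$-\tfrac12\mathbb E\operatorname{tr}(\mathsf CD\mathsf CD).$$
Since $\mathsf C\succ0$, minimality forces $D=0$. Then $\Lambda=\mathcal M(\Gamma)^{-1}-\Gamma\succ0$ is an interior maximizer, so (3) holds. As $b$ is arbitrary, this proves (21).

For (22), let $D=|W-W'|$. Then
$$\log\det(\Lambda+W)\le\log\det(\Lambda+\lambda I+W')+\log\det(I+D/\lambda).$$
So $\mathcal G_W(M)-\mathcal G_{W'}(M)$ is at most (22) whenever $M\preceq LI$. Also
$$\mathcal I(W)-\mathcal I(W')\le\mathcal I(D)\le\tfrac12\log\det(I+LD).$$
Exchanging $W$ and $W'$ completes the proof. ∎

We now show that, for a regular Gaussian $A$,
$$\mathbb E\mathcal I(W)=V(W)+o(n).\tag{23}$$
The function $\mathcal G$ does not depend on the signal law, so we can identify it using Gaussian signals. Write $\mathcal I_\Lambda(\Gamma)=\frac12\log\det(I+\Lambda^{-1}\Gamma)$ for the signal $\mathcal N(0,\Lambda^{-1})$.

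*Lower bound.* Dropping the constraint $\Gamma\succeq0$ gives
$$2\mathcal I_\Lambda^*(M)\le\langle\Lambda,M\rangle-\log\det(\Lambda M)-n.$$
Fix $\lambda>0$. For $\Lambda\succeq\lambda I$, Proposition 1 then yields
$$\mathbb E\log\det(\Lambda+W)-\langle\Lambda,M\rangle+\log\det M+n\le2\mathcal G(M)+C_\lambda n\eta.$$
Replacing a general $\Lambda\succeq0$ by $\Lambda+\lambda I$ lowers the left side by at most $\lambda Ln$. Letting $n\to\infty$ and then $\lambda\to0$ gives $\mathcal G_W\le\mathcal G+o(n)$, uniformly on $0\prec M\preceq LI$. Proposition 2 and (21) now give $V(W)\le\mathbb E\mathcal I(W)+o(n)$.

*Upper bound.* Take a fixed point and set $M=\mathcal M(\Gamma)$. The signal $\mathcal N(0,\Lambda^{-1})$ satisfies (A1), and its error matrix is $\mathbb E(\Lambda+W)^{-1}=M$. Apply Proposition 2 to this signal, and use (13) and $\|\Gamma\|\le C$:
$$
\begin{aligned}
\mathbb E\mathcal I_\Lambda(W)&\ge\mathcal I_\Lambda^*(M_*)+\mathcal G(M_*)-o(n)\\
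&\ge\mathcal I_\Lambda(\Gamma)-\tfrac12\langle\Gamma,M\rangle+\mathcal G(M)-o(n).
\end{aligned}
$$
By (6), this says $\mathcal I^*(M)+\mathcal G(M)\le\Phi(\Gamma,\Lambda)+o(n)$. Proposition 1 for the original signal completes the proof of (23).

### F. Applying the Formula to Products

Append to $x$ an independent vector $s\sim\mathcal N(0,\varepsilon^{-2}I)$. Tildes refer to the signal $(x,s)$. For $\widetilde\Gamma\succeq0$, put
$$\widetilde\Gamma^\flat=\widetilde\Gamma_{xx}-\widetilde\Gamma_{xs}(\widetilde\Gamma_{ss}+\varepsilon^2I)^{-1}\widetilde\Gamma_{sx}.$$

**Lemma 5.** *For integrable $\widetilde W\succeq0$,*
$$\mathbb E\widetilde{\mathcal I}(\widetilde W)-\widetilde V(\widetilde W)=\mathbb E\mathcal I(\widetilde W^\flat)-V(\widetilde W^\flat).$$

*Proof.* Write $\Gamma=\widetilde\Gamma^\flat$ and $S=\widetilde\Gamma_{ss}+\varepsilon^2I$. Treating $s$ as noise leaves the channel $\Gamma$ for $x$. Given $x$ and the data, $s$ is Gaussian with precision $S$, and its mean is affine in $x$ with slope $-S^{-1}\widetilde\Gamma_{sx}$. The chain rule and block inversion give
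$$
\begin{aligned}
\widetilde{\mathcal I}(\widetilde\Gamma)&=\mathcal I(\Gamma)+\tfrac12\log\det(I+\varepsilon^{-2}\widetilde\Gamma_{ss}),\\
\widetilde{\mathcal M}(\widetilde\Gamma)^{-1}-\widetilde\Gamma&=(\mathcal M(\Gamma)^{-1}-\Gamma)\oplus\varepsilon^2I.
\end{aligned}\tag{24}
$$
So every fixed point for $\widetilde W$ has $\widetilde\Lambda=\Lambda\oplus\varepsilon^2I$. The $xx$ block of (3) says that $(\Gamma,\Lambda)$ is a fixed point for $\widetilde W^\flat$.

Conversely, given a fixed point $(\Gamma,\Lambda)$ for $\widetilde W^\flat$, set
$$\widetilde\Lambda=\Lambda\oplus\varepsilon^2I,\qquad\widetilde\Gamma=\big(\mathbb E(\widetilde\Lambda+\widetilde W)^{-1}\big)^{-1}-\widetilde\Lambda\succeq0.$$
Taking the $xx$ block of $(\widetilde\Lambda+\widetilde\Gamma)^{-1}$ gives $\widetilde\Gamma^\flat=\Gamma$. By (24), this pair is a fixed point for $\widetilde W$.

For corresponding fixed points, the block determinant formula gives
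$$\widetilde\Phi-\Phi=\tfrac12\mathbb E\log\det(I+\varepsilon^{-2}\widetilde W_{ss}).$$
By (24), the two mutual informations differ by the same amount. ∎

Now let $A=A_p\cdots A_1$, $s=(s_1,\dots,s_{p-1})$ and $s_0=x$. Define a linear map by
$$\widetilde A(x,s)=\Big(\big(\varepsilon^{-1}(s_j-A_js_{j-1})\big)_{j<p},\ \Sigma^{-1/2}A_ps_{p-1}\Big).$$
It is a regular Gaussian matrix, with a constant depending on $\varepsilon$ and $L$. So (23) holds for $\widetilde W=\widetilde A^T\widetilde A$. By Lemma 5, it holds for $W_\varepsilon=\widetilde W^\flat$, where
$$x^TW_\varepsilon x=\min_s\{\|\widetilde A(x,s)\|^2+\varepsilon^2\|s\|^2\}.$$

Put $b=C\prod_j(1+\|A_j\|)$, which has bounded moments. Choosing $s_j=A_js_{j-1}$ gives $W_\varepsilon\preceq W+\varepsilon^2b^2I$. For arbitrary $s$, telescoping gives
$$\|\Sigma^{-1/2}Ax\|\le\|\Sigma^{-1/2}A_ps_{p-1}\|+b\Big(\sum_{j<p}\|s_j-A_js_{j-1}\|^2\Big)^{1/2}.$$
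By Cauchy–Schwarz, $W\preceq(1+\varepsilon^2b^2)W_\varepsilon$. Hence $\mathbb E\|W-W_\varepsilon\|\le C\varepsilon^2$.

Apply (22) with $\lambda=\varepsilon$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves (23) under (A2).

### G. From Information to Estimation Error

Stacking $\Theta^{1/2}$ under $A$ preserves (A2). By Lemma 1 and (23),
$$j(\Theta):=I(x;y,\Theta^{1/2}x+g\mid A)=V(W+\Theta)+o(n),$$
uniformly over $0\preceq\Theta\preceq2I$.

Fix $0<a<\theta\le1$. Let $(\Gamma,\Lambda)$ be a minimizing fixed point for $W+\theta I$, and put $M_\theta=\mathcal M(\Gamma)$. The concave function
$$\Lambda'\mapsto\mathbb E\log\det(\Lambda'+W+\theta I)-\langle\Lambda',M_\theta\rangle$$
is stationary at $\Lambda$. So $\Lambda$ maximizes it over all $\Lambda'\succ-\theta I$. For semidefinite $e$ with $\|e\|\le a$, (21) therefore gives
$$V(W+\theta I+e)\le V(W+\theta I)+\tfrac12\langle e,M_\theta\rangle.$$
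On the other hand, (5) applied conditionally on $(y,A)$ gives
$$j(\theta I+e)\ge j(\theta I)+\tfrac12\langle e,R_\theta\rangle-\tfrac a2\operatorname{tr}(R_{\theta-a}-R_{\theta+a}).$$
Take $e$ to be $\pm a$ times spectral projections of $R_\theta-M_\theta$. Then
$$\|R_\theta-M_\theta\|_1\le2\operatorname{tr}(R_{\theta-a}-R_{\theta+a})+o(n)/a.\tag{25}$$
The first term on the right has integral at most $4aLn$ over $\theta\in[a,1]$. Let $a\to0$ slowly. By Markov's inequality, (25) is $o(n)$ outside a set of $\theta$ of vanishing measure.

## IV. Main Results

Lemma 1 and Section III-F prove the first theorem.

**Theorem 1 (Mutual information).** *Under (A1)–(A3),*
$$I(x;y\mid A)=V(W)+o(n),$$
*where $W$ is given by (2) and $V(W)$ by (3)–(4).*

*Remark 1 (Gaussian inputs determine the answer).* The value $V(W)$ depends on the ensemble only through $\Lambda\mapsto\mathbb E\log\det(I+\Lambda^{-1}W)$. Fixed points need not be unique, and no limit as $n\to\infty$ is assumed to exist. In particular, first-order phase transitions are covered.

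*Remark 2 (Further ensembles).* By (22), one may add to $A$ a line-of-sight term of rank $o(n/\log n)$ and polynomially bounded norm.

One may also add boundedly many terms $DOD'$, with $D,D'$ deterministic and bounded and $O$ an independent Haar matrix. Indeed, $O=Z(Z^TZ)^{-1/2}$ for a normalized square iid Gaussian $Z$. The Marchenko–Pastur law then has no atom at zero, so $O$ is approximated in mean normalized Frobenius norm by $Z\pi(Z^TZ)$ with $\pi$ a polynomial.

Lemma 1 and Propositions 1 and 2 give an explicit version for a single matrix.

**Theorem 2 (Arbitrary Gaussian matrix).** *Under (A1)–(A3) with $p=1$, and with $\mathcal G$ defined by (11),*
$$\Big|I(x;y\mid A)-\inf_{0\preceq M\preceq C_x}\{\mathcal I^*(M)+\mathcal G(M)\}\Big|\le Cn^{1-1/96}.$$

Section III-G proves the last theorem.

**Theorem 3 (Optimal error).** *Under (A1)–(A3), there are sets $J_n\subset(0,1]$, of Lebesgue measure tending to one, such that*
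$$\|R_\theta-\mathcal M(\Gamma_\theta)\|_1=o(n).$$
*This holds uniformly over $\theta\in J_n$ and over minimizing fixed points $(\Gamma_\theta,\Lambda_\theta)$ for $W+\theta I$.*

*Remark 3 (A benchmark for the Box-EN).* Choose $\theta_n\in J_n$ with $\theta_n\to0$. Since $R_0\succeq R_{\theta_n}$, every estimator based on $(y,A)$ has MSE at least
$$\tfrac1n\operatorname{tr}\mathcal M(\Gamma_{\theta_n})-o(1).$$
This includes the Box-EN under any tuning. The posterior mean attains the bound when it is given the vanishing side observation. We do not claim equality at $\theta=0$.

*Remark 4 (Support recovery).* Suppose the entries of $x$ are independent and bounded. Append those indicators $1\{x_i\ne0\}$ that are not already affine in $x_i$, with zero columns in $A$ and $\Omega$. Theorem 3 then gives the optimal MSE for the support indicators. The optimal per-entry misclassification probability lies between this MSE and twice it.

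## V. Explicit Results

We evaluate Theorem 2 in three cases.

**Jointly correlated Rician channels.** Suppose the entries of $G$ are independent in some pair of orthonormal bases. In these bases, $\mathcal T$ multiplies each entry by its variance, which is $O(1/n)$. Hence
$$\mathcal G(M)=\tfrac12\log\det(\Sigma^{-1}\Sigma_M)+\tfrac12\operatorname{tr}(\Sigma_M^{-1}\bar AM\bar A^T)+O(1).$$
This is the type of channel treated by the replica method in [5], [6]. Theorem 2 makes the calculation rigorous and allows imperfect channel knowledge.

In the next two cases, $x$ has iid entries distributed as $X_0$, and $\Omega$ has iid $\mathcal N(0,\epsilon^2/n)$ entries. Put
$$v=\sigma^2+\epsilon^2\mathbb EX_0^2,\qquad i^*(u)=\sup_{s\ge0}\{I(X_0;\sqrt sX_0+g)-su/2\}.$$
In both cases, (20) shows that $\Gamma_*$ is within $C\nu$ of a multiple of the identity. By monotonicity of $\mathcal M$, the same holds for $M_*$. By (6) and (13), it then suffices to optimize over $M=uI$ with $0<u\le\operatorname{Var}X_0$.

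**The matrix model of [1].** Here $A$ has iid $\mathcal N(0,\gamma^2/n)$ entries, with $\gamma^2+\epsilon^2=1$ and $m/n\to\delta$. We obtain
$$\frac1nI(x;y\mid A)\to\inf_u\Big\{i^*(u)+\frac\delta2\log\Big(1+\frac{\gamma^2u}v\Big)\Big\}.$$
This recovers the known iid formula [10]–[12], with the noise level raised by the uncertainty as in [4].

**A direct path with reciprocal scattering.** Let $m=n$ and $A=aI+\gamma Z$, where $Z$ is centered Gaussian with
$$n\,\mathbb EZ_{ij}Z_{kl}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk},\qquad|\tau|\le1.$$
Then $\mathcal T[K]=\gamma^2(K+\tau(\operatorname{tr}K)I)/n$, and
$$\frac1nI(x;y\mid A)\to\inf_u\Big\{i^*(u)+\frac12\log\Big(1+\frac{\gamma^2u}v\Big)+\frac{a^2u}{2\,(v+(1+\tau)\gamma^2u)}\Big\}.$$
The dependence on $\tau$ shows that $\mathcal T$ cannot be dropped in general.

As a check, $\tau=-1$ makes $Z$ antisymmetric, so $A^TA=a^2I+\gamma^2Z^TZ$. The direct path must then act as a separate channel with signal-to-noise ratio $a^2/v$. The last term reduces to $a^2u/(2v)$, as required.

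## VI. Conclusions

We proved a replica formula for linear measurements through arbitrarily correlated, noncentered Gaussian matrices and their polynomials, in the presence of Gaussian matrix uncertainty. It gives the mutual information at every noise level, and the optimal error matrix up to a vanishing side observation. It remains open when an efficient estimator attains this error in this generality, and what the exact optimal trade-off is between on-support and off-support recovery.
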